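\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\parskip 1ex

\title{A Short Proof that Deterministic Broadcasting in Ad Hoc Channels\\
Has Unbounded Latency at Rate $3/4$ and Burstiness $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting by anonymous stations on a synchronous multiple access channel with collision detection.
Packets come from a leaky-bucket adversary that activates at most one station in a round.
Anantharamu and Chlebus showed that packet latency cannot be bounded when the injection rate is~$\frac34$ and the burstiness is at least~$2$.
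Their proof examines thirty-six tabulated cases.
We give a short self-contained proof of the same theorem by a charging argument.
The argument also excludes every injection rate above~$\frac23$, when the burstiness is sufficiently large in terms of the rate.
\end{abstract}

\section{Introduction}

A multiple access channel delivers a message only when its sender is the sole station transmitting.
In an ad hoc channel the stations have no names, their supply is unlimited, and an adversary activates them by giving them packets.
If at most one station is activated in a round, then the round of activation can serve as a name, and deterministic broadcasting becomes possible.

This model is due to Anantharamu and Chlebus~\cite{AC15}.
They gave an algorithm with bounded packet latency for injection rate~$\frac12$, and showed that there is none for injection rate~$\frac34$ and burstiness at least~$2$.
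Their impossibility proof follows an algorithm for several rounds at a time.
It lists the adversary's responses in thirty-six cases, arranged in six tables, and then reduces rounds with four or more potential transmitters to these cases.

\paragraph{Our results.}

We give a simpler proof that no deterministic algorithm has bounded packet latency against an adversary of rate~$\frac34$ and burstiness at least~$2$ that activates at most one station in a round (Theorem~\ref{thm:main}).
Algorithms may use collision detection, control bits and the whole history of the channel.

In each round, our adversary asks only whether there are zero, one, or more potential transmitters.
Activation times are grouped into blocks, almost all of length four, and the rounds of an execution are charged to these blocks.
Every block costs the algorithm at least its own length, in whatever order the algorithm examines the activation times.
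Lost time is therefore never recovered, and it remains to show that the adversary can always cause one more loss.
This count replaces the analysis of sequences of rounds.

The same count rules out each rate $\rho>\frac23$ for a burstiness that depends on~$\rho$ (Proposition~\ref{pro:two-thirds}).
This partly answers a question in~\cite{AC15} about the rates between $\frac12$ and~$\frac34$.

\paragraph{Related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01}.
It was applied to multiple access channels by Bender et al.~\cite{BFHKL05} for randomized algorithms and by Chlebus et al.~\cite{CKR12} for deterministic ones.
Aldawsari et al.~\cite{ACK21} analyzed the algorithms of~\cite{AC15} on channels with a fixed set of stations.
They quote the bound~$\frac34$, of which we know no proof other than the original one.

Several ingredients of our proof come from~\cite{AC15}: deciding about activations in hindsight, answering several potential transmitters with a collision of two and a lone one with silence, and using a station with two packets against an algorithm that tries stations one by one.
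Committing to just two participants of a collision also resembles the genie argument of Molle~\cite{Molle82}, who improved Pippenger's bound~\cite{Pippenger81} on throughput under Poisson arrivals.
Worst-case lower bounds for deterministic conflict resolution go back to Greenberg and Winograd~\cite{GW85}.
No result of these papers is used in our proofs.

\section{Technical preliminaries}

We use the model of~\cite{AC15}.
Time consists of rounds $1,2,3,\ldots$
In each round all stations receive the same \emph{feedback}.
It is silence if nobody transmits, the transmitted message if exactly one station does, and a collision signal otherwise.
In the second case the message is \emph{heard}.
A message carries at most one packet and any control bits.

\paragraph{Adversaries.}

An adversary of \emph{type $(\rho,b)$}, where $0<\rho\le 1$ and $b$ is a positive integer, injects at most $\rho|I|+b$ packets during every interval~$I$ of rounds.
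Its \emph{rate} is~$\rho$ and its \emph{burstiness} is $\lfloor\rho+b\rfloor$.
It \emph{activates} a station by giving it packets when it has none.
It is \emph{$1$-activating} if it activates at most one station in a round.
The adversaries we construct inject into each station at most once.
A station activated in round~$v$ can first act on its packets in round $v+1$.

\paragraph{Broadcast algorithms.}

All stations run the same deterministic algorithm.
We assume only that a station's action in round~$t$ is determined by the feedback before round~$t$ and by the times and sizes of its own injections before round~$t$.
This covers all the classes of algorithms in~\cite{AC15}.

We may assume that stations do not transmit before they are activated.
Indeed, the infinitely many stations not yet activated act alike, so their transmission causes a collision that every station can predict.
All stations may instead pause in such a round and continue as if the collision had occurred.

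An algorithm has \emph{packet latency~$L$} against an adversary if, in every execution, each packet injected in a round~$v$ is heard by round $v+L$.
Its latency is \emph{bounded} if this holds for some integer~$L$.

\section{Limitations on injection rates}

Suppose that an algorithm~$\cA$ has packet latency~$L$ against the $1$-activating adversary of type $(\frac34,2)$.
We describe a family of strategies for the adversary, prove three lemmas about them, and then derive a contradiction.

\paragraph{Plans and their runs.}

We call a round a \emph{slot} when we regard it as a possible time of activation.
A slot is \emph{occupied} if the adversary has decided to activate a station in it, \emph{vacant} if it has decided not to, and \emph{open} if it has not decided yet.
Decisions are final.

A \emph{plan} partitions the slots into intervals of lengths $2$, $4$ and~$5$, called \emph{blocks}.
The $2$-blocks and $5$-blocks are \emph{special}, and there are finitely many of them.
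In each $2$-block, the plan declares one slot occupied by a station with two packets and the other slot vacant.
All remaining slots are initially open, and each of them stands for a potential station with one packet.

The \emph{run} of a plan produces feedback round by round and charges rounds to slots.
Let $T_t$ be the set of non-vacant slots $v<t$ whose stations would transmit in round~$t$, given the feedback produced so far.
\begin{enumerate}
\item[(1)] If $|T_t|\ge2$, then the feedback is a collision.
The two latest slots of $T_t$ are charged $\frac12$ each, and they become occupied if they are open.
\item[(2)] If $T_t=\{v\}$, then $v$ is charged~$1$.
If $v$ is occupied, then its message is heard.
If $v$ is open, then it becomes vacant and the feedback is silence.
\item[(3)] If $T_t=\emptyset$, then the feedback is silence, nothing is charged, and the round is \emph{idle}.
\end{enumerate}
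At the end of the round, every block with no vacant slot and at most two open slots \emph{discards} its last open slot, which becomes vacant.
At most two slots become occupied in a round, so by induction there is always a slot to discard, and the following invariant holds between rounds:
\begin{equation}
\label{eqn:invariant}
\text{every block has a vacant slot or at least three open slots.}
\end{equation}

A $4$-block is \emph{light} if at most two of its slots ever become occupied.
A plan is \emph{safe} if, in its run, any two special blocks have at least two light blocks between them.
We first check that the adversary can afford a safe plan.

\begin{lemma}
\label{lem:legal}
After any round of the run of a safe plan, activating the occupied slots together with at most one open slot is consistent with type $(\frac34,2)$.
\end{lemma}

\begin{proof}
Define the \emph{excess} of an interval~$I$ as the number of packets injected in~$I$ minus $\frac34|I|$.
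By~\eqref{eqn:invariant}, a $4$-block receives at most three packets and a $5$-block at most four, in distinct slots.
A $2$-block receives two packets.
So a $4$-block has excess at most~$0$, and any subinterval of it at most~$\frac34$.
For a special block, the respective bounds are $\frac12$ and $\frac12+\frac34$.
Between any two special blocks there is a light block that does not contain the activated open slot, and its excess is at most~$-1$.

An interval $I$ meets at most two blocks without containing them.
If $I$ meets $k$ special blocks, then its excess is therefore at most
\[
2\cdot\tfrac34+\tfrac k2-\max\{k-1,0\}\le 2 ,
\]
as required.
\end{proof}

\begin{lemma}
\label{lem:deadline}
After round $v+L$ of the run of a safe plan, slot~$v$ is either vacant, or occupied with all its packets heard.
\end{lemma}

\begin{proof}
Suppose that $v$ is not vacant after round $v+L$.
Consider the execution of~$\cA$ in which the adversary activates $v$ and the slots occupied at that time, as Lemma~\ref{lem:legal} permits.
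This execution has the same feedback as the run through round $v+L$.
Indeed, if they agree before a round $t\le v+L$, then the transmitters in round~$t$ are the activated members of~$T_t$, and rules (1)--(3) give exactly the feedback that they produce.
By the latency bound, the packets of~$v$ are heard in these rounds.
Only occupied slots are heard in the run, so $v$ is occupied.
\end{proof}

\paragraph{Counting rounds.}

A block is \emph{costly} if the total charge of its slots ever exceeds its length.
The \emph{score} of a plan is the number of costly blocks plus the number of idle rounds in its run.

\begin{lemma}
\label{lem:score}
In the run of a safe plan, every $4$-block that is not light is costly, and so is every $5$-block in which a slot becomes occupied.
The score of a safe plan is at most~$2L$.
\end{lemma}

\begin{proof}
Consider a block $L$ rounds after its last slot, and apply Lemma~\ref{lem:deadline}.
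A $2$-block has been charged at least~$2$, for its two packets.
In a block of length $m\in\{4,5\}$, each occupied slot has been charged $\frac12$ on becoming occupied and $1$ for its packet.
Each vacant slot has been charged~$1$, unless it was discarded.
If the block has $s$ occupied and $d$ discarded slots, then its charge is at least
\begin{equation}
\label{eqn:charge}
m+\tfrac s2-d .
\end{equation}
Here $d\le1$, and $d=1$ requires $s\ge m-2$.
So \eqref{eqn:charge} is always at least~$m$.
It exceeds $m$ when $m=4$ and $s\ge3$, and when $m=5$ and $s\ge1$.

Now take any $c$ costly blocks and $i$ idle rounds, and let $n$ be the last slot of a sufficiently late block.
Charges are multiples of~$\frac12$, so the blocks in $[1,n]$ are charged at least $n+\frac c2$ during the first $n+L$ rounds.
These rounds distribute a total charge of at most $n+L-i$.
Hence $\frac c2+i\le L$.
\end{proof}

\paragraph{Impossibility of injection rate $3/4$.}

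It remains to show that the score of a safe plan can be raised.
We use a $5$-block if slots keep becoming occupied, and a $2$-block otherwise.

\begin{theorem}[Anantharamu and Chlebus~\cite{AC15}]
\label{thm:main}
On an ad hoc channel with collision detection, every deterministic distributed algorithm has unbounded packet latency against each $1$-activating adversary whose injection rate is~$\frac34$ and whose burstiness is at least~$2$.
\end{theorem}

\begin{proof}
Such an adversary has type $(\frac34,b)$ with $b\ge2$, so it suffices to refute the existence of $\cA$ and~$L$ as above.
The plan with only $4$-blocks is safe.
By Lemma~\ref{lem:score}, there is a safe plan~$P$ of maximum score, and all but finitely many of its blocks are light.
Choose $n$ so that $[1,n]$ contains all the special blocks of~$P$ and two light blocks after them.
Let $N\ge n+L$ be the last slot of a block, so large that the whole score of~$P$ is attained by round~$N$.
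In particular, no later round is idle.

A \emph{variant} is a plan that agrees with $P$ on $[1,N]$.
Its run has the same first $N$ rounds as the run of~$P$.
These rounds attain the score of~$P$, and they leave no open slot in $[1,n]$, by Lemma~\ref{lem:deadline}.
So a variant is safe if any two of its special blocks beyond~$N$ have two light blocks between them.
We find a safe variant with a costly block or an idle round beyond~$N$, which contradicts the choice of~$P$.

\noindent
\emph{Case 1: some slot beyond $N$ becomes occupied in the run of~$P$.}

Let $x$ be a slot beyond~$N$ that becomes occupied in the earliest round.
Form a variant by lengthening the block of~$x$ to five slots and shifting all later blocks by one.
A block without occupied slots discards nothing, so the two runs agree up to and including the step at which $x$ becomes occupied.
The variant is safe, and its new $5$-block is costly by Lemma~\ref{lem:score}.

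\noindent
\emph{Case 2: no slot beyond $N$ becomes occupied in the run of~$P$.}

Below, $T_t$ always refers to the run of~$P$.
No slot beyond~$N$ is discarded in this run, and by rule~(1) a set $T_t$ that contains such a slot is a singleton.
By Lemma~\ref{lem:deadline}, each slot $v>N$ therefore belongs to $T_t$ for exactly one round $t=f(v)$, and $T_{f(v)}=\{v\}$.
Since $f(v)>v$, there is a slot $x>N+L+40$ with $f(x-1)<f(x)$.

Let $g$ be the first round in which a station activated in round~$x$ with two packets would transmit, given the feedback of the run of~$P$.
Put $g=\infty$ if there is no such round.
Let $z=x+1$ if $g=f(x-1)$, and $z=x-1$ otherwise.
Form a variant with the $2$-block $\{x,z\}$, in which $x$ is occupied.
To align this block, place zero to three groups of blocks of lengths $5,4,4$ immediately after~$N$, and use $4$-blocks everywhere else beyond~$N$.
This is possible because $5+4+4\equiv1\pmod 4$.

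Let $r=\min\{g,f(x-1)\}$, so that $x\le r<f(x)$.
Before round~$r$, the two runs produce the same feedback and the same decisions about all slots other than $x$ and~$z$.
This is because $x$ is not a potential transmitter in either run during these rounds, and a round with $T_t=\{z\}$ is silent in both.
As $r>N+39+L$, the slots of the aligning groups have all become vacant.
Thus each new $5$-block is followed by two light blocks, and the variant is safe.

If $g>f(x-1)$, then $T_r=\{z\}$, and round~$r$ is idle in the variant.
Otherwise $r=g$.
Then $T_r$ is nonempty, because $r>N$.
It does not contain~$x$, and by the choice of~$z$ it does not contain~$z$.
So the variant applies rule~(1) to $T_r\cup\{x\}$.
At most one member of $T_r$ lies beyond~$N$, hence $x$ is charged~$\frac12$.
It is also charged~$2$ for its packets, by Lemma~\ref{lem:deadline}, so its block is costly.
\end{proof}

\paragraph{Injection rates above $2/3$.}

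The proof of Theorem~\ref{thm:main} is complete.
We add that a larger burstiness lets the adversary make every block costly, and at a lower rate.

\begin{proposition}
\label{pro:two-thirds}
For every $\rho$ with $\frac23<\rho\le1$ there is an integer~$b$ such that, on an ad hoc channel with collision detection, every deterministic distributed algorithm has unbounded packet latency against the $1$-activating adversary of type $(\rho,b)$.
\end{proposition}

\begin{proof}
Choose an integer $h\ge1$ with $2h+3\le\rho(3h+2)$, put $b=4h+6$, and suppose that an algorithm has packet latency~$L$.
Use blocks of length $3h+2$, each with its first slot occupied by two packets and its other slots open.
Apply rules (1)--(3), with the following way of discarding.
When a block first has at least $2h$ occupied one-packet slots, it has at most $2h+1$ of them.
It then discards open slots until at least $h$ of its slots are vacant.

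The occupied slots together with any one open slot carry at most $2h+3$ packets per block.
This is consistent with type $(\rho,b)$, since $b$ pays for the two blocks at the ends of an interval.
So the proof of Lemma~\ref{lem:deadline} applies.
A block with $s$ occupied one-packet slots discards $d\le\frac s2$ slots.
Counting as in~\eqref{eqn:charge}, with one more round for the extra packet, its charge is at least $3h+3$ within $L$ rounds of its last slot.
The first $k$ blocks give $k(3h+3)\le k(3h+2)+L$, which fails for $k>L$.
\end{proof}

\section{Conclusion}

We derived the impossibility of bounded packet latency for deterministic algorithms, against $1$-activating adversaries of rate~$\frac34$ and burstiness~$2$, from one observation: a collision pays for one discarded slot.
For algorithms that must cope with every burstiness, the threshold rate lies between $\frac12$, by the algorithm of~\cite{AC15}, and~$\frac23$, by Proposition~\ref{pro:two-thirds}.
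We leave its exact value open, as well as the question whether some rate below~$\frac34$ is already impossible with burstiness~$2$.

\end{document}
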